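\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Un}{\mathbb{U}_n}
\newcommand{\pihat}{\widehat\pi}
\newcommand{\muhat}{\widehat\mu}
\newcommand{\phat}{\widehat p}
\newcommand{\ghat}{\widehat g}
\newcommand{\shat}{\widehat s}
\newcommand{\fhat}{\widehat f}
\newcommand{\Pihat}{\widehat\Pi}
\newcommand{\phihat}{\widehat\varphi}
\newcommand{\thetahat}{\widehat\theta}

\title{\bf A short proof of the risk bound for\\ higher-order dose-response estimation}
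\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bias and variance bounds of Bonvini and Kennedy for their $m^{\text{th}}$-order estimator of a dose-response curve. Our main contribution is a short proof of the variance bound. Each $U$-statistic in the estimator has variance at most that of a product of independent random matrices, and this product is controlled by the Efron--Stein inequality and a single recursion. No Hoeffding decomposition is needed, and the resulting bound has a better dependence on $m$. The bias bound follows from a geometric series. The proof also identifies the unspecified constant in the original variance bound: it can be taken proportional to the squared $L_4$ operator norm of the estimated projection. The original argument tacitly treats this norm as bounded, as it is for piecewise polynomial bases. We show by example that, for $m\geq3$, the stated hypotheses alone do not give a constant that is uniform over bases.
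\end{abstract}

\section{Introduction}

In this note we study the risk of a higher-order estimator of the effect of a continuous treatment. For an outcome $Y$, a treatment $A$ and covariates $X$, the target is
\[
\theta_0(t)=\E\{\E(Y\mid A=t,X)\},
\]
which equals the dose-response curve at $t$ under the usual causal assumptions. \citet{BK} estimate it by adding $U$-statistics of orders $2,\ldots,m$ to a doubly robust estimator. Their main result, Theorem 3.1, bounds the conditional bias and variance. It implies that the oracle rate can be attained with less smoothness in $X$ than the usual first-order bounds require.

The proof of that theorem is long, and its hardest part concerns the variance. The kernels of the $U$-statistics are degenerate under the fitted distribution but not under the true one, so all of their Hoeffding components contribute. We avoid these components by evaluating each argument of a kernel on its own block of observations. This can only increase the variance, and it turns the statistic into a product of independent matrices. The blocks are used only in the proof; the estimator is unchanged.

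\subsection{Notation \& setup}\label{sec:setup}

The data are $n$ independent copies of $Z=(Y,A,X)$, with $A$ in a bounded interval $\mathcal A$ and $X\in\mathcal X\subset\mathbb R^d$. We keep the notation of \citet{BK}. Thus $p(x)$ and $p(a,x)$ are Lebesgue densities,
\[
\pi(a\mid x)=\frac{p(a,x)}{p(x)},\qquad \mu(a,x)=\E(Y\mid A=a,X=x),\qquad K_{ht}(a)=\frac1hK\Big(\frac{a-t}{h}\Big),
\]
$\Pn$ is the sample mean, and $\Un$ is the average over ordered tuples of distinct observations. The estimates $\muhat$, $\pihat$ and $\phat(a,x)=\pihat(a\mid x)\phat(x)$ come from an independent sample $D^n$. \emph{All expectations and variances are conditional on $D^n$.}

A function on $\mathcal A$ is called $\gamma$-smooth if its derivatives of orders $0,\ldots,\ell$ are bounded and the last one is H\"older continuous with exponent $\gamma-\ell$, where $\ell=\lceil\gamma\rceil-1$. The constant $C$, which may change from line to line, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the constants in the assumptions. Unless stated otherwise, they do not depend on $x$, $n$, $h$, $m$ or the basis. The standing assumptions are:
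\begin{enumerate}
\item Positivity: $\pi\asymp1$ and $\pihat\asymp1$ on $\mathcal A\times\mathcal X$.
\item Boundedness: $|Y|\lesssim1$ and $|\muhat|\lesssim1$.
\end{enumerate}
As in the original proof, the bandwidth $h\leq1$ is such that $[t-h,t+h]\subset\mathcal A$ and the smoothed densities $\int K_{ht}(a)\pi(a\mid x)da$ and $\int K_{ht}(a)\pihat(a\mid x)da$ are bounded away from zero. At an interior point $t$, the conditions of Theorem~\ref{thm:main} make this automatic once $h$ is below a constant.

\subsection{Literature review}

Doubly robust estimators of $\theta_0(t)$ were developed by \citet{KMMS} and \citet{CL}; the latter is the case $m=1$ below. The higher-order corrections come from the theory of \citet{R08,R17}. \citet{LMNR} study them with an empirical Gram matrix computed on a separate sample, and \citet{LLGL} treat the harder case in which the same sample is used. \citet{ZLZ} extend the approach to implicitly defined parameters, including quantile dose-response curves.

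\subsubsection{Review of existing proofs}

For the bias, \citet{BK} expand five smoothing errors, run an induction on $m$, and then estimate iterated differences of projections. A shorter route is known for binary treatments, where the bias has an exact expression in terms of Gram matrices; see \citet{R08} and Proposition~1 of \citet{LMNR}. Our bias calculation is that identity combined with kernel smoothing, and we claim no novelty for it.

For the variance, \citet{BK} follow the corrected version of \citet{R17}. They import its Lemmas 10.1, 14.1 and 14.2, and adapt its Lemma 10.2. This requires bounding the conditional mean of each kernel given every subset of its arguments, in four cases according to which endpoints the subset contains. The variance calculations of \citet{LMNR}, and those of \citet{CK} for related debiased estimators, also work with degenerate components.

\subsection{Our main contributions}

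First, we prove both bounds for every $m$, with the constant in the variance bound made explicit (Theorem~\ref{thm:main}). The only result we import is the inequality of \citet{ES}. The other ingredients are also classical, and each is proved in a few lines. Writing a $U$-statistic as a permutation average goes back to \citet{H63}; for scalar products, the comparison with block means appears in \citet{LTZ}. We also use the Schur test and the vector-valued extension of operators due to \citet{MZ}. The pairing of two $L_4$ bounds by Cauchy--Schwarz is already in the original proof. What is new, to our knowledge, is the use of block products and the recursion \eqref{eq:rec} in place of the analysis over subsets.

Second, we correct one point in the original statement. Its variance bound contains an unspecified constant $c$, which we show can be taken proportional to the squared $L_4$ norm of a projection. If $c$ and the implied constant are instead required to depend only on the stated hypotheses, the bound is true for $m\leq2$ and false for every $m\geq3$ (Proposition~\ref{prop:lower}). The convergence rates derived by \citet{BK} remain attainable.

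\section{Higher-order estimators}

\subsection{Notation}

Let $b(x)$ be a vector of $k$ linearly independent functions, and set
\begin{align*}
g(x)&=\int K_{ht}(a)p(a,x)da, & \Omega&=\int bb^Tg, & \Pi(x,y)&=b(x)^T\Omega^{-1}b(y).
\end{align*}
Define $\ghat$, $\widehat\Omega$ and $\Pihat(x,y)$ in the same way from $\phat$. Integrals without a differential are Lebesgue integrals over $\mathcal X$, and $\|\phi\|_{r,g}^r=\int|\phi|^rg$. The operator $\Pi\phi(x)=\int\Pi(x,y)\phi(y)g(y)dy$ is the orthogonal projection onto the span of $b$ in $L_2(g)$. Likewise, $\Pihat$ is the projection in $L_2(\ghat)$. Its $L_4$ norm is
\[
\Lambda=\sup\big\{\|\Pihat\phi\|_{4,\ghat}:\|\phi\|_{4,\ghat}\leq1\big\}\geq1 .
\]
Replacing $b$ by $\widehat\Omega^{-1/2}b$ changes neither projection kernel. From now on, therefore,
\[
\widehat\Omega=I\qquad\text{and}\qquad\Pihat(x,y)=b(x)^Tb(y).
\]

\subsection{The estimator}

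Let
\begin{gather*}
\fhat_0(Z)=\frac{K_{ht}(A)\{Y-\muhat(t,X)\}}{\pihat(t\mid X)}+\muhat(t,X),\\
\fhat_1(Z)=K_{ht}(A)\{Y-\muhat(A,X)\},\qquad \fhat_2(Z)=\frac{K_{ht}(A)}{\pihat(A\mid X)}-1 .
\end{gather*}
The estimator of \citet{BK} is
\[
\thetahat_m(t)=\Pn\fhat_0+\sum_{j=2}^m\Un\phihat_j,
\]
where $\phihat_j$ is the degenerate part, under the fitted distribution, of
\[
(-1)^{j-1}\fhat_1(Z_1)\Pihat(X_1,X_2)K_{ht}(A_2)\cdots K_{ht}(A_{j-1})\Pihat(X_{j-1},X_j)\fhat_2(Z_j).
\]
Up to sign, this is the product of a row vector $\fhat_1b^T$, of $j-2$ matrices $K_{ht}bb^T$ and of a column vector $b\fhat_2$, each evaluated at a different observation. Taking the degenerate part centers each factor. The fitted means of the three kinds of factor are $0$, $I$ and $0$, so
\begin{equation}\label{eq:kernel}
\phihat_j=-\fhat_1(Z_1)b(X_1)^T\Big[\prod_{i=2}^{j-1}\big\{I-K_{ht}(A_i)b(X_i)b(X_i)^T\big\}\Big]b(X_j)\fhat_2(Z_j),
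\end{equation}
with the factors in increasing order of $i$.

\subsection{Upper bound on the (conditional) risk}

The nuisance errors at $t$ are
\[
v(x)=\mu(t,x)-\muhat(t,x),\qquad q(x)=\frac1{\pihat(t\mid x)}-\frac1{\pi(t\mid x)},\qquad f(x)=\phat(t,x)-p(t,x).
\]

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, assume that:
\begin{enumerate}
\item as functions of $a$, and uniformly in $x$, $\mu$ and $\muhat$ are $\alpha$-smooth and $\pi$ and $\pihat$ are $\beta$-smooth;
\item $K$ is bounded, vanishes outside $[-1,1]$, integrates to one and has $\int u^iK(u)du=0$ for all integers $1\leq i<\alpha\land\beta$, and $g\asymp1$;
\item $\sup_x\Pihat(x,x)\lesssim k$;
\item $g/\ghat\asymp1$.
\end{enumerate}
Let $\epsilon_n=h^{\alpha\land\beta}\lor\|v\|_{4,g}\lor\|q\|_{4,g}\lor\|f\|_\infty$. Then, for $1\leq m\leq n$,
\begin{equation}\label{eq:bias}
\big|\E\thetahat_m(t)-\theta_0(t)\big|\leq C^m\Big\{\|(I-\Pi)v\|_{2,g}\|(I-\Pi)q\|_{2,g}+h^{\alpha\land\beta}+\|v\|_{2,g}\|q\|_{2,g}\|f\|_\infty^{m-1}\Big\}
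\end{equation}
and, with $c=C\Lambda^2$,
\begin{align}
\var\thetahat_m(t)&\leq\frac1{nh}\sum_{j=1}^mC^j\Big(\Lambda^2\epsilon_n^2+\frac{jk}{nh}\Big)^{j-1}\label{eq:var}\\
&\leq\sum_{l=1}^m\Big(\sum_{j=l}^mc^jj^{2l}\epsilon_n^{2(j-l)}\Big)\frac{k^{l-1}}{(nh)^l}.\label{eq:varBK}
\end{align}
If $m\leq2$, both variance bounds hold with $\Lambda$ replaced by $1$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Conditions 1--4 are those of Theorem 3.1 in \citet{BK}, except that we do not need their bound on $\Pi(x,x)$. Inequalities \eqref{eq:bias} and \eqref{eq:varBK} are their two conclusions; the dependence of the bias constant on $m$ is implicit there. No relation between $k$ and $nh$ is imposed, and the nuisance errors need not be small.

The two summands inside the power in \eqref{eq:var} have a direct meaning. Each factor in \eqref{eq:kernel} has a mean, which is small when the nuisance estimates are accurate and costs $\Lambda^2\epsilon_n^2$. It also has sampling noise, which costs $jk/(nh)$ when the factor is averaged over about $n/j$ observations.

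\begin{remark}[Growing order]
If $\Lambda^2\epsilon_n^2+mk/(nh)\leq1/(2C)$, then \eqref{eq:var} is at most $2C/(nh)$ for every $m$. To get the same order from \eqref{eq:varBK} one needs $m^2k\lesssim nh$, because of the term $l=j=m$.
\end{remark}

\begin{example}[Piecewise polynomials]
Divide $\mathcal X=[0,1]^d$ into congruent cubes, and let $b$ span the functions that are polynomials of a fixed degree on each cube. The cubes have volume of order $1/k$. Since $\ghat\asymp1$, rescaling a cube gives $|\Pihat(x,y)|\lesssim k$, and $\Pihat(x,y)=0$ if $x$ and $y$ lie in different cubes. Hence $|\Pihat\phi(x)|$ is at most a constant times the average of $|\phi|$ over the cube containing $x$, and Jensen's inequality gives $\Lambda\lesssim1$. With a large enough degree, these spaces approximate H\"older functions of order $s$ with error $O(k^{-s/d})$. This is the approximation property from which \citet{BK} derive their rates.
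\end{example}

\subsection{Lower bound on the variance for general bases}

Bounds on operator norms of the projection are familiar in this literature. \citet{R17} work with $L_r$ norms, and Assumption~2 of \citet{LLGL} bounds the $L_\infty$ norm, which controls the $L_4$ norm by interpolation. Conditions 1--4 give only $\Lambda^4\lesssim k$, through
\begin{equation}\label{eq:crude}
\|\Pihat\phi\|_{4,\ghat}^4\leq\|\Pihat\phi\|_\infty^2\|\Pihat\phi\|_{2,\ghat}^2\lesssim k\|\phi\|_{2,\ghat}^4\lesssim k\|\phi\|_{4,\ghat}^4 .
\end{equation}
The proof of \citet{BK} uses $\Lambda\lesssim1$ in Case 4 of its variance lemma, where fourth moments of projected errors are bounded in terms of $\|v\|_{4,g}$ and $\|q\|_{4,g}$. The next result, proved in Appendix~\ref{app:lower}, shows that no argument can remove the dependence on the basis.

\begin{proposition}\label{prop:lower}
Fix $m\geq3$. There are a distribution, and sequences of bandwidths, bases and nuisance estimates, that satisfy the hypotheses of Theorem~\ref{thm:main} and $\sup_x\Pi(x,x)\lesssim k$ with constants free of $n$, such that $k\asymp nh\to\infty$, $\epsilon_n\to0$ and, for all large $n$,
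\[
\var\thetahat_m(t)\gtrsim\frac{\sqrt k}{nh}\asymp\frac{\Lambda^4\epsilon_n^4}{nh}.
\]
\end{proposition}

Along this sequence, the expression in \eqref{eq:varBK} is of order $1/(nh)$ for any fixed $c$, so it does not bound the variance. For $m=3$, the lower bound matches \eqref{eq:var} up to a constant.

\section{Conclusions and future directions}

Both bounds come from the product form \eqref{eq:kernel}. Taking the mean of each factor gives a geometric series for the bias, and averaging each factor over its own block gives a recursion for the variance. The comparison with blocks loses constant factors, so it does not identify the limiting variance needed for inference. It also requires $\widehat\Omega$ to be independent of the estimation sample. We do not know whether a similarly short argument covers the in-sample Gram matrix of \citet{LLGL}.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

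Write $\gamma=\alpha\land\beta$, $\shat=g/\ghat$ and $\delta=\|1-\shat\|_\infty$, and define
\[
\overline\pi(x)=\int K_{ht}(a)\pi(a\mid x)da,\qquad r_i(x)=\frac{\E(\fhat_i\mid X=x)}{\overline\pi(x)}\quad(i=1,2).
\]
We have $g(x)=\overline\pi(x)p(x)$ with $\overline\pi\asymp1$, and similarly for $\ghat$. By Conditions 2 and 4, the functions $g$, $\ghat$, $p(x)$ and $\phat(x)$ are therefore all of order one. So is the volume of $\mathcal X$, and $v$, $q$ and $f$ are bounded. We abbreviate $\|\cdot\|_{r,\ghat}$ to $\|\cdot\|_r$ and record four elementary facts.

\begin{itemize}
\item Fact 1. If $F$ is $\gamma$-smooth, Taylor's theorem and Condition 2 give $\int K_{ht}(a)F(a)da=F(t)+O(h^\gamma)$. The functions $\mu$, $\muhat$, $\pi$, $\pihat$ and $1/\pihat$ are $\gamma$-smooth in $a$, as are their pairwise products. Hence $\overline\pi(x)=\pi(t\mid x)+O(h^\gamma)$ and $\ghat-g=f+O(h^\gamma)$, and
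\[
r_1=v+O(h^\gamma),\qquad r_2=q+O(h^\gamma),\qquad \delta\lesssim\|f\|_\infty+h^\gamma .
\]

\item Fact 2. For bounded $\phi$, $i=1,2$ and $W\in\{\pm K_{ht}(A),\fhat_0,\fhat_1,\fhat_2\}$,
\[
\E\{K_{ht}(A)\phi(X)\}=\int\phi g,\qquad\E\{\fhat_i\phi(X)\}=\int r_i\phi g,\qquad\var\{W\phi(X)\}\lesssim\frac{\|\phi\|_2^2}{h}.
\]
All three follow by conditioning on $X$. For the last, $|W|\lesssim1+|K_{ht}(A)|$ and $\pi\lesssim1$ give $\E(W^2\mid X)\lesssim1/h$.

\item Fact 3 (Schur test). The operator $S\rho(x)=\int\Pihat(x,y)^2\rho(y)\ghat(y)dy$ satisfies $\|S\rho\|_2\lesssim k\|\rho\|_2$. Indeed, $S1(x)=\Pihat(x,x)\lesssim k$, so Cauchy--Schwarz and the symmetry of the kernel give
\[
\|S\rho\|_2^2\leq\int(S1)\,S(\rho^2)\,\ghat\lesssim k\int\rho^2\,(S1)\,\ghat\lesssim k^2\|\rho\|_2^2 .
\]

\item Fact 4 (Marcinkiewicz--Zygmund). Let $F(x)=\xi^T\psi(x)$, where $\psi$ is a fixed vector of bounded functions and $\xi$ is a square-integrable random vector. Then, with expectations taken pointwise in $x$,
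\[
\big\|\E\{(\Pihat F)^2\}\big\|_2\leq\Lambda^2\big\|\E(F^2)\big\|_2 .
\]
Both sides depend on $\xi$ only through $\E(\xi\xi^T)$, so we may take $\xi$ to be centered Gaussian. The formula for a Gaussian fourth moment then gives
\[
3\big\|\E\{(\Pihat F)^2\}\big\|_2^2=\E\|\Pihat F\|_4^4\leq\Lambda^4\,\E\|F\|_4^4=3\Lambda^4\big\|\E(F^2)\big\|_2^2 .
\]
\end{itemize}

\subsection{Bias}

By Fact 1,
\[
\E(\fhat_0\mid X=x)-\mu(t,x)=v(x)\Big\{\frac{\pi(t\mid x)}{\pihat(t\mid x)}-1\Big\}+O(h^\gamma)=r_1(x)r_2(x)\overline\pi(x)+O(h^\gamma),
\]
so $\E\fhat_0-\theta_0(t)=\int r_1r_2g+O(h^\gamma)$. Let $u_i=\int br_ig$ and $\Delta=I-\Omega$. Independence, \eqref{eq:kernel} and Fact 2 give $\E\phihat_j=-u_1^T\Delta^{j-2}u_2$. Since $\sum_{j=2}^m\Delta^{j-2}=\Omega^{-1}(I-\Delta^{m-1})$ and $\Delta$ commutes with $\Omega$,
\[
\E\thetahat_m(t)-\theta_0(t)=\Big(\int r_1r_2g-u_1^T\Omega^{-1}u_2\Big)+(\Omega^{-1/2}u_1)^T\Delta^{m-1}(\Omega^{-1/2}u_2)+O(h^\gamma).
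\]
The first term is the inner product of $(I-\Pi)r_1$ and $(I-\Pi)r_2$ in $L_2(g)$. In the second, $\Omega^{-1/2}u_i$ has Euclidean length $\|\Pi r_i\|_{2,g}\leq\|r_i\|_{2,g}$. The symmetric matrix $\Delta$ has operator norm at most $\delta$, because $w^T\Delta w=\int(w^Tb)^2(1-\shat)\ghat$ and $\int(w^Tb)^2\ghat=w^Tw$. The absolute bias is therefore at most
\[
\|(I-\Pi)r_1\|_{2,g}\|(I-\Pi)r_2\|_{2,g}+\|r_1\|_{2,g}\|r_2\|_{2,g}\,\delta^{m-1}+Ch^\gamma .
\]
Substituting the estimates of Fact 1, and using that $v$, $q$ and $f$ are bounded, proves \eqref{eq:bias}.

\subsection{Variance}

Fix $2\leq j\leq m$. We bound the variance of $\Un\phihat_j$ in three steps:
\begin{enumerate}
\item replace the $U$-statistic by a product of independent matrices;
\item bound the variance of this product by second moments of its partial products;
\item control those moments one factor at a time.
\end{enumerate}

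\subsubsection{Step 1}

Choose $j$ disjoint blocks of $N=\lfloor n/j\rfloor\geq n/(2j)$ observations, and let $\Pb^{(i)}$ be the average over block $i$. Define $T=M_1M_2\cdots M_j$, where
\[
M_1=\Pb^{(1)}(\fhat_1b^T),\qquad M_i=I-\Pb^{(i)}(K_{ht}bb^T)\quad(1<i<j),\qquad M_j=\Pb^{(j)}(b\fhat_2).
\]
By \eqref{eq:kernel}, $-T$ is the average of $\phihat_j$ over the tuples whose $i^{\text{th}}$ entry lies in block $i$ for every $i$. Averaging $-T$ over all $n!$ orderings of the sample thus gives $\Un\phihat_j$. The reordered copies of $T$ all have the same distribution, so by convexity
\[
\var(\Un\phihat_j)\leq\var T .
\]

\subsubsection{Step 2}

The Efron--Stein inequality \citep[Theorem 3.1]{BLM} says that a square-integrable function $T$ of independent random elements $B_1,\ldots,B_j$ satisfies
\[
\var T\leq\sum_{i=1}^j\E\var(T\mid B_l,\ l\neq i).
\]
We apply it to the blocks. Let $W_1=\fhat_1$, $W_j=\fhat_2$ and $W_i=-K_{ht}(A)$ otherwise. By Fact 2,
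\begin{equation}\label{eq:block}
\var\big[\Pb^{(i)}\{W_i\phi(X)\}\big]\leq\sigma^2\|\phi\|_2^2,\qquad\text{where }\sigma^2=\frac{Cj}{nh}.
\end{equation}
Define the random functions $L_1=R_j=1$ and
\[
L_i(x)=M_1\cdots M_{i-1}b(x)\quad(i>1),\qquad R_i(x)=b(x)^TM_{i+1}\cdots M_j\quad(i<j),
\]
with second moments $\lambda_i(x)=\E\{L_i(x)^2\}$ and $\rho_i(x)=\E\{R_i(x)^2\}$. Up to a term that does not involve block $i$, $T$ equals $\Pb^{(i)}\{W_iL_i(X)R_i(X)\}$. Moreover, $L_i$, $R_i$ and block $i$ are independent. So \eqref{eq:block} gives
\begin{equation}\label{eq:ES}
\var T\leq\sigma^2\sum_{i=1}^j\int\lambda_i\rho_i\,\ghat\leq\sigma^2\sum_{i=1}^j\|\lambda_i\|_2\|\rho_i\|_2 .
\end{equation}

\subsubsection{Step 3}

For $2\leq i\leq j$, the definition of $M_i$ gives
\[
R_{i-1}(x)=\mathbf 1(i<j)R_i(x)+\Pb^{(i)}\{W_i\Pihat(x,X)R_i(X)\}.
\]
Condition on blocks $i+1,\ldots,j$. By Fact 2, and since $R_i=\Pihat R_i$ for $i<j$, the conditional mean of $R_{i-1}$ is $\Pihat(e_iR_i)$, where $e_i=1-\shat$ for $i<j$ and $e_j=\shat r_2$. Bounding the conditional variance by \eqref{eq:block} and taking expectations, we get the pointwise recursion
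\begin{equation}\label{eq:rec}
\rho_{i-1}\leq\E\big[\{\Pihat(e_iR_i)\}^2\big]+\sigma^2S\rho_i .
\end{equation}
By Fact 1, $\|e_i^2\rho_i\|_2\lesssim\epsilon_n^2\|\rho_i\|_2$. For $i<j$ this holds because $\|e_i\|_\infty=\delta\lesssim\epsilon_n$, and for $i=j$ because $\rho_j=1$ and $\|e_j\|_4\lesssim\epsilon_n$. Taking norms in \eqref{eq:rec} and using Facts 3 and 4,
\[
\|\rho_{i-1}\|_2\leq C\tau_j\|\rho_i\|_2,\qquad\text{where }\tau_j=\Lambda^2\epsilon_n^2+\frac{jk}{nh}.
\]
Hence $\|\rho_i\|_2\lesssim(C\tau_j)^{j-i}$. Transposing the product exchanges the roles of $\fhat_1$ and $\fhat_2$, so likewise $\|\lambda_i\|_2\lesssim(C\tau_j)^{i-1}$. Step 1 and \eqref{eq:ES} now give
\[
\var(\Un\phihat_j)\lesssim\frac{j^2}{nh}(C\tau_j)^{j-1}.
\]

It remains to sum over $j$. Fact 2 gives $\var(\Pn\fhat_0)\lesssim1/(nh)$, and Cauchy--Schwarz gives $\var(\sum_{j\geq1}V_j)\leq\sum_{j\geq1}2^j\var V_j$ for any finite sum. This proves \eqref{eq:var} after enlarging $C$. The binomial theorem, together with $\binom{j-1}{l-1}j^{l-1}\leq j^{2l}$ and $\Lambda\geq1$, then yields \eqref{eq:varBK}.

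Finally, let $j=2$. The first bound in \eqref{eq:ES} is then $\sigma^2\int(\rho_1+\lambda_2)\ghat$. Integrating \eqref{eq:rec} and using that $\Pihat$ is a contraction on $L_2(\ghat)$,
\[
\int\rho_1\ghat\leq\|e_2\|_2^2+\sigma^2\int(S1)\,\ghat\lesssim\epsilon_n^2+\frac k{nh},
\]
and the same holds for $\lambda_2$. Thus $\Lambda$ is not needed when $m\leq2$. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

We construct a basis for which the projection of a constant has a tall, narrow peak. That peak then dominates the linear part of the estimator.

\subsection{Construction}

Let $X$, $A$ and $Y$ be independent and uniform on $[0,1]$, $[-1/2,1/2]$ and $[-1,1]$, so that $\mu=0$ and $\pi=1$. Take $t=0$, $\alpha=\beta=1$, $K=\frac12\mathbf 1_{[-1,1]}$ and, for $n\geq64$,
\[
h=n^{-1/3},\qquad k=\lceil nh\rceil,\qquad\eta=k^{-1/8}.
\]
With $\chi$ a fixed smooth probability density supported in $[1/4,1/2]$, set
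\[
\muhat(a,x)=-\eta,\qquad\pihat(a\mid x)=\frac{1+\eta\chi(a)}{1+\eta},\qquad\phat(x)=1 .
\]
Then $g=1$, $\ghat=1/(1+\eta)$, $v=q=r_1=r_2=\eta$ and $\epsilon_n=\eta$.

Divide $[0,1]$ into $k$ equal intervals. Let $\psi_1$ equal $\sqrt{k/2}$ on the first interval and $\sqrt{k/(2k-2)}$ elsewhere. For $2\leq i\leq k$, let $\psi_i$ equal $\sqrt k$ on the left half of the $i^{\text{th}}$ interval, $-\sqrt k$ on its right half, and zero elsewhere. These functions are orthonormal in $L_2[0,1]$, and $\sum_i\psi_i^2\leq k+1$. With $b=\sqrt{1+\eta}\,(\psi_1,\ldots,\psi_k)^T$, all the hypotheses hold uniformly in $n$, and $\widehat\Omega=I$ and $\Delta=-\eta I$.

The weights $g$ and $\ghat$ are proportional, so $\Pi$ and $\Pihat$ coincide as operators. We have $\int\psi_i=0$ for $i\geq2$ and $\int\psi_1=(1+\sqrt{k-1})/\sqrt{2k}\geq1/\sqrt2$. Hence $\Pi1=(\int\psi_1)\psi_1$ is at least $\sqrt k/2$ on the first interval, and $\int(\Pi1)^4\geq k/16$. Together with \eqref{eq:crude}, this gives $\Lambda^4\asymp k$ and $\Lambda^4\epsilon_n^4\asymp\sqrt k$. It also shows that $\phi=b^Tu_1=b^Tu_2=\eta(1+\eta)\Pi1$ satisfies
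\begin{equation}\label{eq:peak}
\int\phi^2\leq4,\qquad\int\phi^4\geq\frac{\sqrt k}{16}.
\end{equation}

\subsection{Variance}

We use the projection argument of \citet{Hajek}. The centered versions of $\E\{\thetahat_m(t)\mid Z_i\}$, $1\leq i\leq n$, are projections of $\thetahat_m(t)-\E\thetahat_m(t)$ onto mutually orthogonal subspaces. Each equals $\{H(Z_i)-\E H\}/n$, where
\[
H(z)=\fhat_0(z)+\sum_{j=2}^m\sum_{i=1}^j\E(\phihat_j\mid Z_i=z).
\]
Bessel's inequality therefore gives $\var\thetahat_m(t)\geq\var(H)/n$. By \eqref{eq:kernel} and $\Delta=-\eta I$, up to an additive constant,
\[
H=\fhat_0-a_n(\fhat_1+\fhat_2)\phi(X)+a_n'K_{ht}(A)\phi(X)^2,
\]
where $a_n=\sum_{j=2}^m(-\eta)^{j-2}$ and $a_n'=\sum_{j=3}^m(j-2)(-\eta)^{j-3}$ both tend to one. By Fact 2 and \eqref{eq:peak}, the first two terms have variance $O(1/h)$, whereas
\[
\var\{K_{ht}(A)\phi(X)^2\}=\frac1{2h}\int\phi^4-\Big(\int\phi^2\Big)^2\geq\frac{\sqrt k}{32h}-16 .
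\]
Since $k\to\infty$, the triangle inequality for standard deviations gives $\var H\gtrsim\sqrt k/h$ for large $n$. \qed

\end{document}
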